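# Agglomerating Local Clusters across Crossings of Rough Latent Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider clustering training data whose responses come from $K$ latent sources, that is, unknown functions on $[0,1]^m$. The sources may cross, may be nowhere differentiable, and may be equally frequent. Local clustering then reveals only the unordered values of the sources, and neither order, slope, nor frequency indicates how to agglomerate the local clusters. We show that agglomeration is nevertheless possible for every $K$ and every $m\ge2$. This holds for a broad class of Gaussian sources, which includes arbitrary Hölder functions after an arbitrarily small random perturbation. For Matérn sources of smoothness $\nu\in(0,1)$, agglomeration is essentially free: a linear-time algorithm turns any estimate of the unordered values with uniform error $\delta$, even an adversarial one, into an estimate of the individual sources with uniform error $\delta\,\mathrm{polylog}(1/\delta)$. Up to logarithms, we deduce the optimal misclassification rate $n^{-\nu/m}$ for noiseless data and the optimal uniform estimation rate $n^{-\nu/(4\nu+m)}$ for two sources under Gaussian noise. The condition $m\ge2$ cannot be dropped.

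## 1 Introduction

A natural way to cluster training data by latent source is to cluster the responses within small neighborhoods of the feature space and then *agglomerate* the local clusters. Worrell and Lamperski [17] develop this approach for two Lipschitz sources that are *separable*, meaning that $f_1-f_2\ge\tau>0$ everywhere. They identify separability as their strictest assumption, and better agglomeration as their most important open direction.

The two issues are related. Separable sources can be agglomerated by always matching upper cluster with upper cluster. When sources cross, the local clusters merge along the crossing set, and we must decide which is which on the other side. The guarantees that we know of settle this by slopes or by unequal frequencies (see Subsection 2.3).

In this work we ask what can be done without either. The difficulty is considerable. Two Gaussian sources of smoothness $\nu<1$ coincide on a fractal of dimension $m-\nu$, and a segment that crosses this set typically does so infinitely often. For $\nu<1/2$, a segment can even meet points at which three sources coincide (see [1] for such facts). One wrong decision along the way can mislabel a constant fraction of the data.

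**The steepness property.** Our starting point is that random sources are *steep*. Near any long connected set on which two sources almost agree, their difference must become substantially positive and also substantially negative. Hence, if such a set borders exactly two large regions, then the two sources swap order between these regions. This rule can be checked from unordered values, and with overwhelming probability it never errs. We show that for $m\ge2$ it applies often enough to connect the whole feature space, along routes that avoid multiple coincidences.

### 1.1 Organization

Section 2 describes the clustering problem, the idea of the algorithm, and earlier work. Section 3 contains the source model and the main results. Section 4 collects the properties of typical sources. We study local matching in Section 5 and the full agglomeration algorithm in Section 6. Section 7 returns to training data, and Section 8 discusses limitations. The longer proofs are in the appendices.

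## 2 Motivation and related work

### 2.1 Clustering training data

Let $Q=[0,1]^m$, and let $F=(f_1,\dots,f_K):Q\to\mathbb R^K$ be continuous, with $K\ge2$. We observe $(x_i,y_i)$ for $i\in[n]$, where
$$y_i=f_{z_i}(x_i)+\epsilon_i .$$
The triples $(x_i,z_i,\epsilon_i)$ are i.i.d. and independent of $F$. The feature $x_i$ is uniform on $Q$. The label satisfies $\mathbb P(z_i=j\mid x_i)=p_j(x_i)\ge p_0>0$ for unknown functions $p_j$. The noise $\epsilon_i\sim N(0,\sigma^2)$ is independent of $(x_i,z_i)$, and $\sigma\ge0$ is known. The data are *balanced* if $p_j\equiv1/K$.

We measure errors up to one global permutation $\pi$ of $[K]$:
$$\mathrm{err}(\hat z,z)=\min_\pi\frac{|\{i:\pi(\hat z_i)\ne z_i\}|}{n},\qquad d(\hat F,F)=\min_\pi\max_j\sup_{Q}|\hat f_j-f_{\pi(j)}|.$$

Some genericity is necessary. Balanced data cannot distinguish $(f_1,f_2)$ from $(\min(f_1,f_2),\max(f_1,f_2))$, and the second pair is Lipschitz whenever the first is. We therefore take the sources to be random. With a single feature, even this is not enough.

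**Proposition 2.1.** *Let $m=1$, let $f_1,f_2$ be independent copies of a stationary Ornstein–Uhlenbeck process, and let the data be balanced. There is $c>0$ such that every estimator has $\mathbb E\,\mathrm{err}(\hat z,z)\ge c$ for all large $n$, even if $\sigma=0$.*

*Proof.* Let $T$ be the first $x\ge1/3$ at which $f_1(x)=f_2(x)$. Exchange both the sources and the labels to the right of $T$, and call the new labels $z'$. The data do not change. By the strong Markov property, they have the same joint law with $z'$ as with $z$. The triangle inequality gives $2\,\mathbb E\,\mathrm{err}(\hat z,z)\ge\mathbb E\,\mathrm{err}(z',z)$. The event $T\le2/3$ has positive probability, and on it $\mathrm{err}(z',z)\ge1/4$ with probability $1-o(1)$. □

### 2.2 Schematic of agglomeration algorithm

The input is an estimate of the sorted source values on each cell of a grid.

**Step 1: Screening.** We divide $Q$ into small cubes and keep those in which at most one pair of consecutive values comes close.

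**Step 2: Local matching.** In each remaining cube we find the *walls*, where these two values are close, and the *regions*, where they are apart. When a long wall meets exactly two large regions, we record a swap between them.

**Step 3: Agglomeration.** The swaps give matchings between corners of cubes. We compose these matchings along a connected network that reaches every part of $Q$.

### 2.3 Related work

**Mixtures of nonparametric regressions.** Huang, Li and Wang [9] identify crossing sources that are differentiable and transversal. Aragam and Yang [3] drop differentiability, but require distinct mixing proportions and at most countably many crossing points. They also exhibit the obstruction at equal proportions. Vinas and Amini [15] treat sources that are translates of one continuous function. Mixtures of Gaussian processes are used for data association in [11]. To our knowledge, no consistency result was available for equally frequent, nondifferentiable sources that cross.

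**Local-to-global community recovery.** The guarantees in [17], and those for geometric block models such as [8], concern communities that are locally distinguishable throughout the space. In our setting local distinguishability fails on a set that disconnects the space. Unlike [17], we use the responses directly instead of a similarity graph.

**Sign retrieval.** For $K=2$, agglomeration amounts to recovering $f_1-f_2$ from its absolute value. Uniqueness is known for bandlimited functions [14], while phase retrieval by frames is never uniformly stable in infinite dimensions [6]. The closest result for rough fields is due to Dalang and Mountford [7]. For additive Brownian motion, they show that the exact zero set and the sign of one excursion determine all signs. They prove a weaker statement for the Brownian sheet. We need stability under errors, an algorithm, and any number of sources.

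Several of our tools are borrowed. Studying a function through the components of its level sets goes back to Kronrod [10], and our walls and regions are a two-interval instance of the Mapper construction [13]. Excluding near-ties by varying one random coordinate is familiar from smoothed analysis [4]. We also use a Peierls argument and the Phragmén–Brouwer property [16].

## 3 The rough source model

Distances, diameters and closed balls $B(x,\rho)$ refer to the maximum norm unless stated otherwise. Let $F$ be a continuous Gaussian field. It need not be centered, and its coordinates may be dependent. Let $\mathcal H$ be the Cameron–Martin space (reproducing kernel Hilbert space) of $F-\mathbb EF$. We assume that there are $\alpha\in(0,1]$, $\beta\ge\alpha$, $s\in\mathbb N$ and $L>0$ for which the following hold.

(i) $\mathbb E\|F(x)-F(x')\|^2\le L^2\|x-x'\|^{2\alpha}$ for all $x,x'\in Q$.

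(ii) Let $x\in Q$ and $\rho\in(0,1]$, and let $\varphi:\mathbb R^m\to\mathbb R^K$ be smooth and supported in $[-1,1]^m$. Then the restriction of $\varphi((\cdot-x)/\rho)$ to $Q$ belongs to $\mathcal H$ and has norm at most $L\rho^{-\beta}\|\varphi\|_{C^s}$.

In words, the sources vary by at most about $\rho^\alpha$ at scale $\rho$, and at least about $\rho^\beta$ of this variation is fresh randomness.

**Example 3.1.** *Matérn sources* of smoothness $\nu$ are i.i.d. centered stationary Gaussian fields with spectral density proportional to $(1+\|\xi\|_2^2)^{-\nu-m/2}$. Their Cameron–Martin space is the restriction of the Sobolev space $H^{\nu+m/2}$, so scaling gives (ii) with $\beta=\nu$. Condition (i) holds with $\alpha=\nu$ if $\nu<1$, and with any $\alpha<1$ otherwise. The case $m=1$, $\nu=1/2$ is that of Proposition 2.1. □

**Example 3.2.** Let $\nu<1$. Take any fixed $\nu$-Hölder sources, for instance Lipschitz ones, and add any fixed nonzero multiple of Matérn sources of smoothness $\nu$. The conditions again hold with $\alpha=\beta=\nu$. □

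**Local estimates.** For $\rho$ a power of $1/2$, a *$\rho$-cube* is a closed cube of the grid of mesh $\rho$ in $Q$, and a *$\rho$-vertex* is a corner of such a cube. Write $f_{(1)}(x)\le\dots\le f_{(K)}(x)$ for the sorted source values. A *$\delta$-accurate local estimate* consists of such a grid, whose cubes we call *cells*, and numbers $\hat y_1(U)\le\dots\le\hat y_K(U)$ for each cell $U$, such that
$$|\hat y_k(U)-f_{(k)}(x)|\le\delta\quad\text{for all }x\in U,\ k\in[K].$$

The model is fixed throughout. Constants $c,C>0$ may depend on it and may change from line to line. We take $\delta$ small and $n$ large. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(\delta^A)$ for every fixed $A$, or $O(n^{-A})$ in statements about training data.

### 3.1 Recovery results

**Theorem 3.1.** *Let $m\ge2$, and assume (i) and (ii). There are $C$ and $\kappa\in(0,1]$, with $\kappa=1$ if $\alpha=\beta$, such that w.o.p. the following holds. For every $\delta$-accurate local estimate, Algorithm 2 returns $\hat F$ with*
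$$d(\hat F,F)\le\delta^\kappa\log^C(1/\delta).$$

*Proof.* See Section 6. □

The event in the theorem depends only on $F$, so the local errors may be adversarial. The algorithm uses $(\delta,m,K,\alpha,\beta,s)$, but neither the mean nor the covariance of $F$.

By the Borel–Cantelli lemma, the unordered values almost surely determine the sources up to one permutation. When $\alpha=\beta$ much more is true. Sorting an estimate of $F$ does not increase its uniform error. Hence, in any observation model, the individual sources can be estimated at the same uniform rate as their sorted values, up to logarithms. For training data we obtain the following rates.

**Theorem 3.2.** *Let $m\ge2$, and consider balanced data from Matérn sources of smoothness $\nu\in(0,1)$. Up to powers of $\log n$:*

1. *if $\sigma=0$, then for every $K$ the optimal rate for $\mathbb E\,\mathrm{err}(\hat z,z)$ is $n^{-\nu/m}$;*
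2. *if $\sigma>0$ and $K=2$, then the optimal rate for $d(\hat F,F)$ is $n^{-\nu/(4\nu+m)}$.*

*Both rates are attained with $n\log^Cn$ arithmetic operations.*

*Proof.* Combine Theorems 7.1 and 7.2. □

## 4 Scales and typical sources

From now on $m\ge2$. A *difference* is a function $g=f_j-f_k$ with $j\ne k$. Set
$$M=\binom{K(K-1)/2}{2},\qquad I=3M+4,\qquad J=\lceil(\beta+2m+s+3)/\alpha\rceil .$$
For a positive integer $\ell$, let $r_0=2^{-\ell}$, and let $\lambda$ be the least power of two with $\lambda\ge\ell r_0^{\alpha-\beta}$. For $0\le i\le I$ define
$$\lambda_i=\lambda^{J^i},\qquad r_i=r_0\lambda/\lambda_i,\qquad t_i=\ell r_i^\alpha .$$
Thus $r_i$ is a length, and $t_i$ will bound the oscillation at that length. Since $\ell\le\lambda\le\lambda_i$, the scales are well separated:
$$t_{i+1}r_i^{-\beta}=\ell r_0^{\alpha-\beta}\lambda^{\alpha-\beta}\lambda_i^{\beta-\alpha J}\le\lambda_i^{1+\beta-\alpha J}\le\lambda_i^{-(2m+s+2)}.\tag{1}$$

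Given $\delta$, choose the largest $\ell$ with $t_I\ge2\delta$. Put $\kappa=1/(1+(\beta-\alpha)(J^I-1))$. Then $t_I$ is of order $r_0^{\alpha/\kappa}$ times a fixed power of $\ell$, so
$$t_I\asymp\delta,\qquad \ell\asymp\log(1/\delta),\qquad r_0^\alpha\le\delta^\kappa\ell^C,\qquad r_I\ge2^{-C\ell}.\tag{2}$$
We abbreviate
$$t=t_I,\qquad r=r_{3M},\qquad r'=r_{3M+1},\qquad r''=r_{3M+2},$$
and let $R$ be the power of $1/2$ in $[8\ell r_0,16\ell r_0)$.

**Theorem 4.1.** *The following two properties hold w.o.p.*

*Regularity. For $\rho\in\{R,r_0,\dots,r_I\}$, every source and every difference changes by at most $\ell\rho^\alpha$ between points at distance at most $\rho$.*

*Steepness. Let $P$ be an $r_j$-cube for some $j\le I$, let $g$ be a difference, let $i<I$, and let $u\in\{-4t_k,2t_k,4t_k:k\le I\}$. Suppose that $A\subseteq P$ is connected, $\operatorname{diam}A\ge r_i$, and $g>u+t$ on $A$. Then the component of $\{x\in P:g(x)>u\}$ containing $A$ contains a ball $P\cap B(v,r_{i+1})$, with $v\in P$, on which $g>u+11t_{i+1}$. In particular, it contains an $r_{i+1}$-vertex.*

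*Proof.* See Appendix A. □

**Good cubes.** Matching can fail when two regions are separated by a mountain pass of height almost zero. For a cube $P$, points $v,v'\in P$, and differences $g,g'$ with $g'\ne-g$, define the *pass height*
$$\Phi_P(v,v';g,g')=\sup_\gamma\ \min_{x\in\gamma}\ \max\{g(x),g'(x)\},$$
where $\gamma$ ranges over continuous paths in $P$ from $v$ to $v'$. We allow $g=g'$ and $v=v'$.

An $r_0$-cube $P_0$ is *good* if
$$|\Phi_P(v,v';g,g')|>8t_{i+1}\tag{3}$$
for all $0\le j\le i<I$, all $r_j$-cubes $P\subseteq P_0$, all $r_i$-vertices $v,v'\in P$, and all differences $g'\ne-g$. Taking $v=v'$ and $g=g'$ shows that in a good cube
$$|g(v)|>8t_{i+1}\quad\text{for every difference $g$ and every $r_i$-vertex $v$, }i<I.\tag{4}$$

**Theorem 4.2.** *W.o.p. there is a family of good cubes whose union is connected and whose set of corners meets every $R$-cube.*

*Proof.* See Appendix A. □

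## 5 Local matching

We subdivide cells, if necessary, so that their side is at most $r$. Let $\Delta_k(U)=\hat y_{k+1}(U)-\hat y_k(U)$. This is within $t$ of $f_{(k+1)}-f_{(k)}$ throughout $U$.

A *link* from a point $a$ to a point $b$ is a permutation $\pi$ of $[K]$. It is *correct* if the sources have distinct values at both points and, for each $j$, the source of rank $j$ at $a$ has rank $\pi(j)$ at $b$.

> **Algorithm 1** Local matching algorithm.
>
> **Input:** An $r$-cube $P$ and the local estimate on its cells.
>
> 1. If two different indices $k$ each have a cell $U\subseteq P$ with $\Delta_k(U)\le t$, stop. Otherwise let $k$ be the only such index, or $k=1$ if there is none.
> 2. Let $S_{\rm lo}$ be the union of the cells of $P$ with $\Delta_k\le t$, and $S_{\rm hi}$ the union of those with $\Delta_k\ge6t$.
> 3. Call the components of $P\setminus S_{\rm lo}$ *regions*. A region is *large* if it contains a component of $S_{\rm hi}$ of diameter at least $r''$.
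> 4. Call the components of $P\setminus S_{\rm hi}$ *walls*. A wall is *long* if it contains a component of $S_{\rm lo}$ of diameter at least $r'$.
> 5. Form a graph on the large regions. Two are adjacent if some long wall meets both of them and no other large region.
> 6. Link any two corners of $P$ that lie in large regions at finite graph distance. Use the identity if the distance is even, and the transposition $(k\ \ k{+}1)$ if it is odd.

Regions and walls are found by graph search over cells that share a face. Components of $S_{\rm lo}$ and $S_{\rm hi}$ are found by search over cells that touch. The running time is therefore linear in the number of cells.

The next two results are deterministic. Both assume regularity, steepness, and a $\delta$-accurate local estimate.

**Theorem 5.1.** *Every link returned by Algorithm 1 is correct.*

*Proof.* See Appendix B. □

**Theorem 5.2.** *If Algorithm 1 is run on every $r$-cube, then any two corners of a good cube are joined by a chain of links.*

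*Proof.* See Appendix B. □

Note that Theorem 5.1 also covers cubes that are not good. The algorithm therefore never needs to know which cubes are good.

## 6 Agglomeration algorithm

> **Algorithm 2** Agglomeration algorithm.
>
> **Input:** A local estimate and the parameters $(\delta,m,K,\alpha,\beta,s)$.
>
> 1. Run Algorithm 1 on every $r$-cube.
> 2. Find a connected component of the graph of links that has a vertex in every $R$-cube. If there is none, return $\hat F=0$.
> 3. Choose a rooted spanning tree of this component. For each vertex $v$, let $\pi_v$ be the composition of the links from the root to $v$.
> 4. In each $R$-cube choose a vertex $v$ of the component and a cell $U\ni v$. Set $\hat f_j=\hat y_{\pi_v(j)}(U)$ on that $R$-cube, for $j\in[K]$.

The running time is again linear in the number of cells.

*Proof of Theorem 3.1.* Work on the events of Theorems 4.1 and 4.2. Grid cubes that touch share a corner, so Theorems 4.2 and 5.2 show that Step 2 finds a component. Whichever component is chosen, Theorem 5.1 shows that the source of rank $j$ at the root has rank $\pi_v(j)$ at $v$. By regularity, $\hat f_j$ is everywhere within $\delta+\ell R^\alpha$ of that source. By (2), this is at most $\delta^\kappa\log^C(1/\delta)$. □

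## 7 Clustering training data from crossing sources

Given $\hat F$, we assign the label $\hat z_i=\operatorname{argmin}_j|y_i-\hat f_j(x_i)|$. Let $z_i^\circ$ be the label that this rule gives with the true sources. If $\sigma=0$, then $z^\circ=z$ almost surely. For balanced noisy data, $z^\circ$ is the Bayes rule of an oracle that knows $F$.

**Theorem 7.1.** *Let $m\ge2$, assume (i) and (ii), and define*
$$\zeta=\begin{cases}\kappa^2\alpha/m&\text{if }\sigma=0,\\ \kappa\alpha/(4\alpha+m)&\text{if $\sigma>0$, $K=2$, and the data are balanced},\\ \kappa\alpha/(K(2\alpha+m))&\text{if $\sigma>0$, $K\ge3$, and the data are balanced}.\end{cases}$$
*With $n\log^Cn$ arithmetic operations one can compute $\hat F$ such that $d(\hat F,F)\le n^{-\zeta}\log^Cn$ w.o.p. and $\mathbb E\,\mathrm{err}(\hat z,z^\circ)\le n^{-\zeta}\log^Cn$.*

*Proof.* See Appendix C. □

**Theorem 7.2.** *Consider balanced data from Matérn sources of smoothness $\nu\in(0,1)$.*

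1. *If $\sigma=0$, every estimator satisfies $\mathbb E\,\mathrm{err}(\hat z,z)\ge cn^{-\nu/m}$.*
2. *If $\sigma>0$ and $K=2$, every estimator satisfies $\mathbb P\big(d(\hat F,F)\ge\tfrac14n^{-\nu/(4\nu+m)}\big)\ge c$.*

*Proof.* See Appendix D. □

## 8 Discussion

We showed that, with at least two features, generic sources can be told apart without separation, differentiability, or unequal frequencies. When $\alpha=\beta$, passing from local to global clusters costs only logarithmic factors.

The guarantees are asymptotic. Our exponent of the logarithm is large and grows rapidly with $K$, so we make no claim about practical sample sizes. We also do not claim that $\kappa$ is sharp when $\alpha<\beta$, or that the noisy rate for $K\ge3$ is optimal. By Theorem 3.1, any better local estimator immediately improves the latter. Adapting to unknown smoothness and unknown $K$ are natural next steps.

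## A Analysis of the source model

Here we prove Theorems 4.1 and 4.2. We begin with an anti-concentration bound.

**Lemma A.1.** *Let $h_1,\dots,h_k\in\mathcal H$ be linearly independent, and let $\mathcal E$ be a Borel set of continuous functions. Suppose that for every continuous $F_0$, the set $\{\theta\in\mathbb R^k:F_0+\sum_j\theta_jh_j\in\mathcal E\}$ has Lebesgue measure at most $\eta$. Then*
$$\mathbb P(F\in\mathcal E)\le\eta\prod_j\|h_j\|_{\mathcal H}.$$
*The bound also holds conditionally on the values of $F$ on a set where all the $h_j$ vanish.*

*Proof.* Let $G$ be the Gram matrix of the $h_j$. Expand $F-\mathbb EF$ in an orthonormal basis of $\mathcal H$ whose first $k$ vectors span the $h_j$. The coefficients are independent standard normals [5]. This gives $F=F_0+\sum_j\theta_jh_j$ with $\theta\sim N(0,G^{-1})$ independent of $F_0$. By Hadamard's inequality, the density of $\theta$ is at most $(\det G)^{1/2}\le\prod_j\|h_j\|_{\mathcal H}$. Now condition on $F_0$, which agrees with $F$ wherever all the $h_j$ vanish. □

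With a single bump, (ii) and the lemma show that for a source or difference $g$, and any level $u$,
$$\mathbb P\big(|g(x)-u|\le\eta\ \big|\ F\text{ outside }B(x,\rho)\big)\le C\eta\rho^{-\beta}.\tag{5}$$
From (i), Dudley's entropy bound and the Borell–TIS inequality [2] give the standard estimate
$$\mathbb P\Big(\sup_{x'\in Q\cap B(x,\rho)}|g(x')-g(x)|>\xi\rho^\alpha\Big)\le Ce^{-c\xi^2}.\tag{6}$$

The next lemma is the source of steepness. A long, low component must stay low on many concentric spheres, and each sphere has its own randomness.

**Lemma A.2.** *Fix a cube $P\subseteq Q$, a point $q\in P$, a difference $g$, a level $u$, and numbers $\rho\in(0,1]$, $\eta>0$, $k\in\mathbb N$. The probability that $q$ lies in a component $D$ of $\{x\in P:g(x)>u\}$ with $\operatorname{diam}D\ge\rho$ and $\sup_Dg\le u+\eta$ is at most $(Ck^s\eta\rho^{-\beta})^k$.*

*Proof.* For $j\in[k]$, let $B_j$ be the closed Euclidean ball of radius $j\rho/(3k)$ about $q$. Let $D_j$ be the component of $q$ in $\{x\in P\cap B_j:g(x)>u\}$, taken to be empty if $g(q)\le u$. Let $\mathcal E_j$ be the event that $D_j$ meets the sphere $\partial B_j$ and $g\le u+\eta$ on $D_j$. A component $D$ as in the statement is path connected and leaves $B_k$, so its existence implies every $\mathcal E_j$.

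Fix a smooth $\psi\ge0$ supported in $(-1/2,1/2)$ with $\psi(0)=1$. Let $e\in\mathbb R^K$ be the coordinate vector such that adding $e$ to $F$ adds $1$ to $g$. Put
$$h_j(x)=\psi(3k\|x-q\|_2/\rho-j)\,e .$$
These functions have disjoint supports and are nonzero on $Q$. By (ii), $\|h_j\|_{\mathcal H}\le Ck^s\rho^{-\beta}$.

Consider $F_0+\sum_j\theta_jh_j$. The event $\mathcal E_j$ depends only on $\theta_1,\dots,\theta_j$. Fix $\theta_1,\dots,\theta_{j-1}$, and suppose that $\mathcal E_j$ holds at two values $\theta_j<\theta_j'$. Choose $x\in D_j\cap\partial B_j$ at the smaller value. Increasing $\theta_j$ can only enlarge $D_j$. So at the larger value we still have $x\in D_j$, and now $g(x)>u+\theta_j'-\theta_j$. Hence $\theta'_j-\theta_j<\eta$.

Integrating over $\theta_k,\dots,\theta_1$ in this order shows that $\bigcap_j\mathcal E_j$ occupies measure at most $\eta^k$. Lemma A.1 finishes the proof. □

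*Proof of Theorem 4.1.* For regularity, apply (6) to balls of radius $2\rho$ about all $\rho$-vertices. By (2), the failure probability is at most $C^\ell e^{-c\ell^2}$.

For steepness, apply Lemma A.2 with $k=\ell$, $\rho=r_i$ and $\eta=12t_{i+1}$ to every choice of $(P,g,i,u)$ and every $r_I$-vertex $q\in P$. There are at most $C^\ell$ choices. By (1), each event has probability at most $(C/\ell^2)^\ell$. So w.o.p. none occurs.

Now let $A$ be as in the theorem, and let $D$ be the component containing it. Join a point of $A$ by a segment to an $r_I$-vertex $q\in P$ at distance at most $r_I$. By regularity $g>u$ on the segment, so $q\in D$. Since $\operatorname{diam}D\ge r_i$, some $v\in D$ has $g(v)>u+12t_{i+1}$. Regularity gives $g>u+11t_{i+1}$ on $P\cap B(v,r_{i+1})$, and this ball therefore lies in $D$. □

We need one topological fact. It is the only place where $m\ge2$ enters. A closed set $S$ in a cube $P$ *separates* two nonempty connected sets if they lie in different components of $P\setminus S$.

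**Lemma A.3.** *If $S$ separates $A_1$ from $A_2$ in $P$, then some closed connected $S'\subseteq S$ also separates them, and $\operatorname{diam}S'\ge\min\{\operatorname{diam}A_1,\operatorname{diam}A_2\}$.*

*Proof.* The first claim is the Phragmén–Brouwer property, whose proof we recall. Pick $a_i\in A_i$. By Zorn's lemma and the compactness of paths, there is a minimal closed $S'\subseteq S$ that meets every path from $a_1$ to $a_2$. Suppose that $S'$ is the disjoint union of nonempty closed sets $S_1$ and $S_2$. The open sets $O_i=P\setminus S_i$ cover $P$. As $H_1(P)=0$, the Mayer–Vietoris map $H_0(O_1\cap O_2)\to H_0(O_1)\oplus H_0(O_2)$ is injective. By minimality, $a_1$ and $a_2$ are joined in each $O_i$. They are therefore joined in $O_1\cap O_2=P\setminus S'$, a contradiction.

Suppose that the diameter bound fails. Let $T$ be the smallest axis-parallel box containing $S'$. It has the same diameter as $S'$, so each $A_i$ has a point outside $T$, and every side of $T$ is shorter than that of $P$. Thus $P\setminus T$ is a union of convex slabs, with at least one for each coordinate. Slabs for different coordinates intersect. Since $m\ge2$, the set $P\setminus T$ is connected, which contradicts separation. □

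*Proof of Theorem 4.2.* Fix an $r_0$-cube $P_0$ and one of the pass heights in (3). Since $g'\ne-g$, there is a bounded vector $e\in\mathbb R^K$ whose addition to $F$ adds $1$ to both $g$ and $g'$. By (ii), there is $h$ with $\|h\|_{\mathcal H}\le Cr_0^{-\beta}$ that equals $e$ on $P_0$ and vanishes on all $r_0$-cubes disjoint from $P_0$. Adding $\theta h$ to $F$ adds exactly $\theta$ to the pass height.

Condition on $F$ in the cubes disjoint from $P_0$. By Lemma A.1 and (1), this instance of (3) fails with probability at most $Ct_{i+1}r_0^{-\beta}\le C\lambda_i^{-2m-2}$. There are at most $C\lambda_i^{2m}$ instances for each $i$. Hence $P_0$ is bad, meaning not good, with conditional probability at most $1/\ell$.

Goodness of a cube depends only on $F$ in that cube. So any $k$ pairwise disjoint cubes are all bad with probability at most $\ell^{-k}$. There are at most $r_0^{-m}C^\ell$ connected unions of $\ell$ cubes, and each contains at least $\ell/2^m$ pairwise disjoint cubes. Let $\mathcal B$ be the union of the bad cubes, and put $\rho=\ell r_0$. By a union bound, w.o.p. every component of $\mathcal B$ has diameter less than $\rho$.

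On this event, Lemma A.3 shows that at most one component $O$ of $Q\setminus\mathcal B$ has diameter at least $\rho$. We claim that $O$ exists and comes within $3\rho$ of each $x\in Q$.

Let $A_1=Q\cap B(x,\rho)$, and let $A_2$ be a facet of $Q$ at distance at least $1/2$ from $x$. By Lemma A.3, the union of the components of $\mathcal B$ that meet neither set does not separate them. Take a path from $A_1$ to $A_2$ that avoids this union. It has a subpath that crosses the shell $\{x':3\rho\le\|x'-x\|\le4\rho\}$ and stays in it. The components of $\mathcal B$ that meet $A_1$ or $A_2$ miss this shell. So the subpath avoids $\mathcal B$ and has diameter at least $\rho$, which proves the claim.

The $r_0$-cubes meeting $O$ are good and have a connected union. They have a corner within $4\rho\le R/2$ of the center of each $R$-cube. □

## B Analysis of Algorithm 1

In this appendix, balls, boundaries and open sets are relative to the cube $P$ under consideration.

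Suppose that $P$ passes Step 1 with index $k$. For $k'\ne k$, the gap $f_{(k'+1)}-f_{(k')}$ is positive throughout $P$. The set of sources of rank at most $k'$ is therefore constant on $P$. So ranks $k$ and $k+1$ are held by a fixed pair of sources, and each other rank is held by a fixed source. Let $g$ be a difference of this pair. Then
$$|g|\le2t\text{ on }S_{\rm lo},\quad g\ne0\text{ off }S_{\rm lo},\quad |g|\ge5t\text{ on }S_{\rm hi},\quad |g|<7t\text{ off }S_{\rm hi}.\tag{7}$$
In particular, $S_{\rm lo}$ and $S_{\rm hi}$ are disjoint, and $g$ has a constant sign on each region.

*Proof of Theorem 5.1.* It suffices to show that every long wall $W$ meets a large region of each sign. Adjacent regions then have opposite signs, so the parity used in Step 6 is correct.

Let $A\subseteq W$ be a component of $S_{\rm lo}$ of diameter at least $r'$. Apply steepness with $u=-4t$. The component $D$ of $\{g>-4t\}$ containing $A$ contains a ball $B$ of radius $r''$ on which $g>7t$. By (7), $B$ misses the closure of $W$, so $\partial W$ separates $A$ from $B$. Lemma A.3 gives a connected $S\subseteq\partial W\subseteq S_{\rm hi}$ that separates them and has diameter at least $r''$.

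The connected set $D$ must meet $S$. At a common point, $g>-4t$ and $|g|\ge5t$, so $g>0$. The region containing $S$ is thus large and positive. It is open and contains points of $\partial W$, so it meets $W$. The same argument for $-g$ gives a large negative region. □

We prove Theorem 5.2 in two parts. First we show that a path can be rerouted around the set where two different pairs of sources are both close.

**Lemma B.1.** *Let $j\le3M-3$, let $P$ be an $r_j$-cube inside a good cube, and let $a,b$ be corners of $P$. Let $g'\ne\pm g$ be differences, and put $\tau=t_{j+3}$. Then some path in $P$ from $a$ to $b$ avoids the set $T=\{|g|\le4\tau,\ |g'|\le4\tau\}$.*

*Proof.* Let $B_a$ and $B_b$ be the balls of radius $r_{j+1}$ about $a$ and $b$. By (4) and regularity, all differences exceed $7\tau$ in absolute value on these balls. Suppose that the path does not exist. By Lemma A.3, some closed connected $\Gamma\subseteq T$ of diameter at least $r_{j+1}$ separates $B_a$ from $B_b$.

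Let $W$ be the component of $\{|g|<6\tau\}$ containing $\Gamma$. Its boundary separates $B_a$ from $\Gamma$. Lemma A.3 gives a connected $S\subseteq\partial W$ that does the same and has diameter at least $r_{j+1}$. Replacing $g$ by $-g$ if necessary, we have $g=6\tau$ on $S$. By steepness with $u=4\tau$, the component $D$ of $\{g>4\tau\}$ containing $S$ contains an $r_{j+2}$-vertex $v$.

The segment from $a$ to $b$ meets $S$ before it first meets $\Gamma$, and $D$ is disjoint from $\Gamma$. So $v$ lies in the component of $P\setminus\Gamma$ that contains $a$.

Repeat the construction with $g'$ and $b$, changing the sign of $g'$ if necessary. We obtain $W'$, $D'$ and an $r_{j+2}$-vertex $v'$ in the component of $P\setminus\Gamma$ that contains $b$.

Every path from $v$ to $v'$ meets $\Gamma$, so $\Phi_P(v,v';g,g')\le4\tau$. On the other hand, $D\cup W\cup W'\cup D'$ is open and connected, and $\max\{g,g'\}>-6\tau$ on it. So $\Phi_P(v,v';g,g')\ge-6\tau$. This contradicts (3) with $i=j+2$. □

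Next we show that a single close pair can always be resolved.

**Lemma B.2.** *If an $r$-cube $P$ lies in a good cube and passes Step 1, then Algorithm 1 links any two of its corners.*

*Proof.* Let $g$ be as in (7). We first claim that no wall $W$ meets three large regions. Otherwise two of them, $G_1$ and $G_2$, have the same sign, which we may take to be positive. Each $G_i$ contains a connected set of diameter at least $r''=r_{I-2}$ on which $g\ge5t$. The component of $\{g>2t\}$ containing this set misses $S_{\rm lo}$, so it lies in $G_i$. By steepness it contains an $r_{I-1}$-vertex $v_i$.

Every path from $v_1$ to $v_2$ meets $S_{\rm lo}$, while $g>-7t$ on the open connected set $G_1\cup W\cup G_2$. Hence $-7t\le\Phi_P(v_1,v_2;g,g)\le2t$. This contradicts (3) with $i=I-1$ and proves the claim.

Now let $a,b$ be corners of $P$. By (4), regularity and (7), the balls of radius $r'$ about them lie in $S_{\rm hi}$. In particular, both corners lie in large regions. Let $S$ be the union of the components of $S_{\rm lo}$ of diameter less than $r'$ and the components of $S_{\rm hi}$ of diameter less than $r''$. This closed set misses the two balls, and all its components have diameter less than $r'$. By Lemma A.3, some path $\gamma$ from $a$ to $b$ avoids $S$.

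Let $H$ be the part of $S_{\rm hi}$ that lies in large regions at finite graph distance from the region of $a$. Both $H$ and $S_{\rm hi}\setminus H$ are closed. Suppose that $b\notin H$. Then $\gamma$ has a subpath from $H$ to $S_{\rm hi}\setminus H$ whose interior avoids $S_{\rm hi}$, and hence lies in one wall $W$.

Because $\gamma$ avoids $S$, the endpoints of the subpath lie in large regions. These regions are distinct, and both meet $W$ because they are open. In passing from one to the other the subpath meets $S_{\rm lo}$, necessarily in a component of diameter at least $r'$. So $W$ is long. By the claim, the two regions are adjacent, which contradicts the definition of $H$. □

*Proof of Theorem 5.2.* Let $P_0$ be good. There are $M$ ways to choose two different pairs of sources. List them as $(g_1,g_1'),\dots,(g_M,g_M')$, with one difference for each pair.

For $0\le p\le M$, call an $r_{3p}$-cube in $P_0$ *$p$-clear* if, for every $q\le p$, at least one of $|g_q|$ and $|g_q'|$ exceeds $3t$ throughout the cube. We show by induction that any two corners of $P_0$ are joined by a sequence of points in which consecutive points are corners of a common $p$-clear cube.

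The case $p=0$ is trivial. Let $a,b$ be corners of a $p$-clear cube $P$ with $p<M$. Apply Lemma B.1 to $(g_{p+1},g'_{p+1})$ with $j=3p$. By regularity, every $r_{3p+3}$-cube in $P$ that meets the resulting path is $(p+1)$-clear. These cubes have a connected union, and $a$ and $b$ are among their corners. Cubes that touch share a corner, which completes the induction.

In an $M$-clear cube, at most one pair of sources ever comes within $3t$. All other sources have constant ranks. A cell with $\Delta_k\le t$ has a true gap of at most $2t$, so $k$ and $k+1$ must be the two remaining ranks. The cube therefore passes Step 1, and Lemma B.2 supplies the links. □

## C Analysis of the clustering method

*Proof of Theorem 7.1.* In each case we use $w$-cubes as cells, with $w$ specified below. By (6), w.o.p. each source oscillates by at most $\omega=w^\alpha\log n$ on every cell, and $\sup_Q\|F\|\le\log n$. Every accuracy $\delta$ that we use satisfies $\omega\le\delta\le n^{-c}$. By (2), the corresponding scale $r$ is then at least $w$, so no grid has more than $n$ cells.

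*Step 1: Noiseless data.* Choose $w$ with $nw^m\asymp\log^2n$. W.o.p. every cell contains a data point from every source. Call a cell *resolved* if it contains $K$ responses that are pairwise more than $\omega$ apart. Such responses come from different sources, and a greedy scan of the sorted responses finds them.

Take the scales of Section 4 for $\delta=\omega$. By Theorem 4.2 and (4), w.o.p. every $R$-cube contains a point at which all differences exceed $16\omega$ in absolute value. Each $R$-cube therefore contains a resolved cell. Assign to it the $K$ sorted responses found in any such cell. By regularity, this is a local estimate of accuracy $\ell R^\alpha\le\omega^\kappa\log^Cn$. Theorem 3.1, applied with this accuracy, gives the bound on $d(\hat F,F)$.

*Step 2: Noisy data.* Let $\mathrm{He}_k$ be the Hermite polynomial with $\mathbb E\,\mathrm{He}_k(a+\epsilon_i)=a^k$. For the choices of $w$ below, w.o.p. every cell $U$ contains $n_U\ge nw^m/2$ features. Condition on $F$ and the features, truncate the noise at $\log n$, and apply Hoeffding's inequality. W.o.p., for every $U$ and $k\le K$,
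$$\Big|\frac1{n_U}\sum_{x_i\in U}\Big(\mathrm{He}_k(y_i)-\frac1K\sum_jf_j(x_i)^k\Big)\Big|\le(nw^m)^{-1/2}\log^Cn.\tag{8}$$

For $K=2$, take $w\asymp n^{-1/(4\alpha+m)}$. Let $\mu$ and $\varsigma$ be the mean and standard deviation of the $2n_U$ numbers $f_j(x_i)$, $x_i\in U$. Then $\mu-\varsigma$ and $\mu+\varsigma$ are within $2\omega$ of $f_{(1)}$ and $f_{(2)}$ on $U$. By (8), we can estimate $\mu$ and $\varsigma^2$ within $(nw^m)^{-1/2}\log^Cn$, and hence $\varsigma$ within $(nw^m)^{-1/4}\log^Cn$. This gives a local estimate of accuracy $n^{-\alpha/(4\alpha+m)}\log^Cn$.

For $K\ge3$, take $w\asymp n^{-1/(2\alpha+m)}$. By (8) and Newton's identities, we can estimate the coefficients of $\prod_j(Y-f_j(x))$ within $n^{-\alpha/(2\alpha+m)}\log^Cn$, for all $x\in U$. We now use Ostrowski's theorem [12]. If two monic polynomials of degree $K$ have coefficients bounded by $A\ge1$ and differing by at most $\eta$, then their roots can be matched within $C_KA\eta^{1/K}$. Compute the roots of the estimated polynomial within $1/n$, and sort their real parts. This gives a local estimate of accuracy $n^{-\alpha/(K(2\alpha+m))}\log^Cn$.

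In both cases Theorem 3.1 gives the bound on $d(\hat F,F)$.

*Step 3: Labels.* Suppose that $d(\hat F,F)\le\eta$, and align the indices accordingly. If $\hat z_i\ne z_i^\circ$, then with $j=z_i^\circ$ and $k=\hat z_i$,
$$\big||y_i-f_j(x_i)|-|y_i-f_k(x_i)|\big|\le2\eta .$$
So either $|f_j(x_i)-f_k(x_i)|\le2\eta$ or $|2y_i-f_j(x_i)-f_k(x_i)|\le2\eta$. When $\sigma=0$ these two conditions coincide. The first holds for some $j\ne k$ with probability at most $C\eta$, by (5). When $\sigma>0$ the same is true of the second, because the noise has a bounded density. Hence
$$\mathbb E\,\mathrm{err}(\hat z,z^\circ)\le C\eta+\mathbb P(d(\hat F,F)>\eta).\qquad\square$$

## D Analysis of the lower bounds

*Proof of Theorem 7.2, part 1.* Fix $i$ and put $w=n^{-1/m}$. Reveal all features, all labels other than $z_i$, and all sources outside $B(x_i,w)$. With probability at least $c$, this ball contains no other feature, in which case the other responses are revealed as well.

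Given this information, $z_i$ is uniform, and $y_i\sim N(\mu_j,\varsigma^2)$ when $z_i=j$. Here $\mu_j$ is the conditional mean of $f_j(x_i)$. The conditional standard deviation $\varsigma$ depends only on $x_i$, and $cw^\nu\le\varsigma\le C$ by (5). Given the features, $\mu_1-\mu_2$ is centered normal with bounded variance. So $|\mu_1-\mu_2|\le\varsigma$ with probability at least $cw^\nu$, and then every guess of $z_i$ fails with probability at least $c$. Thus any guess based on the data and the other labels fails with probability at least $cn^{-\nu/m}$.

Given an estimator $\hat z$, let $\pi_i$ be a permutation that best matches $\hat z$ to $z$ on the indices other than $i$, and guess $\pi_i(\hat z_i)$. Suppose that every label occurs at least $n/(2K)$ times, which fails with probability at most $Ce^{-cn}$. If $\mathrm{err}(\hat z,z)\le1/(8K)$, then every permutation other than the optimal one makes at least $3n/(8K)$ errors. In that case all the $\pi_i$ equal the optimal permutation. In either case, the fraction of wrong guesses is at most $8K\,\mathrm{err}(\hat z,z)$. Therefore
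$$cn^{-\nu/m}\le8K\,\mathbb E\,\mathrm{err}(\hat z,z)+Ce^{-cn}.\qquad\square$$

*Proof of Theorem 7.2, part 2.* Reveal $f_1+f_2$, which is independent of $g=f_1-f_2$. Put $w=n^{-1/(4\nu+m)}$ and $\eta=w^\nu$, so that $nw^m\eta^4=1$. Call $x\in Q$ *missed* if $|g(x)|\le2\eta$ and $|\hat f_1(x)-\hat f_2(x)|$ differs from $|g(x)|$ by at least $\eta/2$. If any point is missed, then $d(\hat F,F)\ge\eta/4$.

Fix $x$, and let $\Psi(g)$ be the conditional probability, given $g$, that $x$ is missed. By (ii), there is a bump $0\le h\le\eta$ supported in $B(x,w)$, with $h(x)=\eta$, whose Cameron–Martin norm for $g$ satisfies $\|h\|\le C$. The Cameron–Martin formula reads
$$\mathbb E\,\Psi(g)=\mathbb E\big[\Psi(g+h)\,e^{-\|h\|Z-\|h\|^2/2}\big],\tag{9}$$
where $Z$ is a standard normal linear functional of $g$.

Let $\mathcal A$ be the event that $0\le g(x)\le\eta$, that $|Z|\le C_1$, and that $g$ oscillates by at most $C_1\eta$ on $Q\cap B(x,w)$. For a large constant $C_1$, the last two conditions define a symmetric convex set of probability at least $1/2$, by (6). The Khatri–Šidák inequality states that such a set is nonnegatively correlated with any symmetric slab under a centered Gaussian measure [5]. Together with symmetry, this gives $\mathbb P(\mathcal A)\ge\frac14\mathbb P(|g(x)|\le\eta)\ge c\eta$.

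The $\chi^2$-divergence of $\frac12N(a,\sigma^2)+\frac12N(-a,\sigma^2)$ from $N(0,\sigma^2)$ is $\cosh(a^2/\sigma^2)-1$, which is $O(a^4)$ for small $a$. On $\mathcal A$, the laws of one observation under $g$ and $g+h$ therefore have squared Hellinger distance at most $Cw^m\eta^4=C/n$. The laws of the whole sample have total variation distance at most $1-c$.

The values $|g(x)|$ and $|g(x)+h(x)|$ differ by $\eta$ on $\mathcal A$, and both are at most $2\eta$. Hence $\Psi(g)+\Psi(g+h)\ge c$ on $\mathcal A$. By (9), $\mathbb E\,\Psi(g)\ge c\eta$.

Let $V$ be the volume of the set of missed points. We have shown that $\mathbb EV\ge c\eta$. By (5),
$$\mathbb EV^2\le\iint_{Q\times Q}\mathbb P\big(|g(x)|\le2\eta,\ |g(x')|\le2\eta\big)\,dx\,dx'\le C\eta^2\iint_{Q\times Q}\|x-x'\|^{-\nu}\,dx\,dx'\le C\eta^2.$$
By the Cauchy–Schwarz inequality, $\mathbb P(V>0)\ge(\mathbb EV)^2/\mathbb EV^2\ge c$. □
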